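# The Virtue of Complexity, One Factor at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove a finite-sample virtue of complexity for ridge-estimated stochastic discount factors. Factors enter in random order, and the ridge inverse of their sample second-moment matrix is entrywise close to a scalar matrix. Once performance exceeds a small threshold, every additional factor strictly raises the optimally shrunk out-of-sample Sharpe ratio and strictly lowers pricing errors. The inequalities hold for a fixed training sample, have no additive error term, and place no structure on risk premia. Without the matrix condition, complexity can destroy almost all performance. Factor-specific shrinkage repairs this failure for heterogeneous random features. Under determinantal sampling of factors, monotonicity holds for every return distribution with finite variance.

Keywords: Stochastic discount factor, ridge regression, random features, model size

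JEL: C13, C55, G11, G12

## 1 Introduction

Didisheim, Ke, Kelly, and Malamud (2023) (DKKM henceforth) argue that a suitably shrunk stochastic discount factor (SDF) performs better out of sample as factors are added. Their Theorems 6 and 8 formalize this for i.i.d. returns, in the limit where the numbers of factors and observations diverge together. Both theorems assume that infeasible performance responds sufficiently strongly to model size, relative to its response to shrinkage. This condition is not quantified, and it depends on unknown risk premia.

This paper strengthens their result in three ways, for the randomly ordered factors used in their experiments. First, we replace the derivative condition with an explicit property of the observed second-moment matrix, and we verify it for random projections and for a class of nonlinear random features. Second, we compare $n$ factors with $n+1$ in a finite sample and bound the gain from below. Third, we condition on the training sample, so returns need not be independent or stationary.

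### What One More Factor Does

Consider a researcher who holds $n+1$ factors and discards one at random. Discarding shrinks her portfolio on average, and it adds noise that depends on which factor was lost. If all factors are about equally hard to hedge with the others, a slightly larger ridge penalty reproduces the shrinkage. She can then keep all $n+1$ factors and avoid the noise.

The noise contributes only order $1/n$ to risk, so the shrinkage must be matched with an error smaller than $1/n$. We achieve this by combining an exact one-step identity with a proof that random submodels inherit the homogeneity of the factor universe.

Homogeneity cannot simply be dropped. We construct a Gaussian economy in which a small random model has an arbitrarily high Sharpe ratio while the full model has almost none, at any common penalty. We then give two remedies: one changes the penalties, and the other changes how factors are sampled.

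### Literature

Nakkiran et al. (2021) prove exact monotonicity of tuned ridge risk in model size for random projections of isotropic Gaussian covariates. Kelly, Malamud, and Zhou (2024) prove an asymptotic version for market timing. Simon et al. (2024) and Ruben et al. (2024) allow arbitrary spectra and prove monotonicity of a deterministic approximation to the risk. Defilippis, Loureiro, and Misiakiewicz (2024) justify that approximation under concentration assumptions, with error bounds much larger than the effect of one feature. Patil and Du (2023) treat monotonicity in sample size. To our knowledge, one-step monotonicity in model size has not been proved for general anisotropic or non-Gaussian data.

The idea that random compression acts as extra ridge shrinkage plus noise is developed by Jacot et al. (2020), LeJeune et al. (2024), and Patil and LeJeune (2024). The last two papers allow general data in an asymptotic regime, and equation (3) below is their matching of penalties. Its factor-specific version is related to the coherent potential approximation (Soven, 1967) and to the leverage correction of Niu et al. (2025).

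Our entrywise condition resembles that of Dudeja, Sen, and Lu (2024). We propagate it by the method of stochastic characteristics; see von Soosten and Warzel (2019) and, for a Bernoulli flow, Henheik and Knowles (2026). Section 6 builds on an expectation formula of Mutný, Dereziński, and Krause (2020). Related identities appear in Leamer and Chamberlain (1976), Dereziński and Warmuth (2018), and Dereziński et al. (2020).

## 2 Nested Factor Models

A universe of $P$ factors has training returns $F_1,\dots,F_T\in\mathbb R^P$, which we hold fixed. Define

$$\bar F=\frac1T\sum_tF_t,\qquad B=\frac1T\sum_tF_tF_t',\qquad f_k=T^{-1/2}(F_{k,1},\dots,F_{k,T})',$$

so that $B_{kl}=f_k'f_l$. Given the training sample, the next return $F$ has an arbitrary distribution with mean $\mu$ and finite second-moment matrix $\Omega$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_{\max}$ for the largest absolute entry, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable.

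A penalty $z$ is a positive diagonal matrix, and a number $z$ stands for $zI$. For a set $S$ of factors, the ridge portfolio is

$$\lambda_S(z)=(z_S+B_S)^{-1}\bar F_S,$$

extended by zeros outside $S$. The associated SDF is $1-\lambda_S(z)'F$. This portfolio minimizes $T^{-1}\sum_t(1-\lambda'F_t)^2+\lambda'z\lambda$ among portfolios supported on $S$. Since the minimum is nonnegative,

$$\lambda_S(z)'(z+B)\lambda_S(z)\le1. \tag{1}$$

Order the factors uniformly at random, independently of $F$, and let $S_n$ contain the first $n$. Define

$$R_n(z)=\lambda_{S_n}(z)'F,\qquad SR_n(z)=\frac{E[R_n(z)]}{\|R_n(z)\|_2},\qquad D_n(z)=E[(1-R_n(z))^2], \tag{2}$$

with $0/0=0$. Expectations are over $F$ and the order. Averaging over the order is essential, since a prescribed order may end with pure noise.

The conventional Sharpe ratio is the increasing transform $SR/\sqrt{1-SR^2}$. The expected squared Hansen–Jagannathan distance, with all $P$ factors as test assets, is

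$$E[(\mu-\Omega\lambda_{S_n})'\Omega^+(\mu-\Omega\lambda_{S_n})]=D_n-(1-\mu'\Omega^+\mu).$$

We therefore call $D_n$ the pricing error.

Throughout, $K\ge1$ is a fixed constant.

**Assumption 1 (Bounded Risk).** *We have $K^{-1}B\preceq\Omega\preceq KI$, and $K^{-1}\le B_{kk}\le K$ for all $k$.*

This assumption allows $\Omega$ to be singular. Section 5 allows unbounded eigenvalues.

## 3 Implicit Regularization and Mixing

Let $m(Z)=P^{-1}\operatorname{tr}(ZI+B)^{-1}$. Given $n$ and a scalar penalty $z$, choose $r\in[0,K]$ and $Z\ge z$ such that

$$Z+r=\frac Pn(z+r),\qquad \frac1{Z+r}=m(Z). \tag{3}$$

A solution exists whenever $B_{kk}\le K$ for all $k$. Indeed, Jensen's inequality gives $(Z+K)^{-1}\le m(Z)\le Z^{-1}$, so $r\mapsto1/m(Z(r))-Z(r)$ is a continuous self-map of $[0,K]$. We give the next model the penalty

$$z^+=z+\frac{z+r}{n}. \tag{4}$$

This update uses only training data. Its accuracy is governed by the *mixing coefficient*

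$$\varepsilon_B=P^{-1/2}+\sup_{Z\ge1/K}Z\,\big\|(ZI+B)^{-1}-m(Z)I\big\|_{\max}. \tag{5}$$

The coefficient is small when factors are similarly hard to hedge and no pair has a large partial correlation. It does not require the eigenvalues of $B$ to be close to one another.

**Definition 1 (Random Features).** *The universe consists of random features if $P\le KT$ and*

$$f_k=b_ku+T^{-1/2}\varphi_k(\omega_k),$$

*where:*

- *$u\in\mathbb R^T$ is a fixed unit vector, and the fixed loadings are either all zero or all satisfy $1/K\le|b_k|\le K$;*
- *the $\omega_k$ are independent standard Gaussian vectors;*
- *each $\varphi_k$ is a $K$-Lipschitz map into $\mathbb R^T$ with $|E\varphi_k(\omega_k)|\le K$ and $E|\varphi_k(\omega_k)|^2\le KT$.*

*The features are homogeneous if all $\varphi_k$ coincide.*

**Proposition 1 (Mixing).** *There is $C=C(K)$ such that $\varepsilon_B\le C\sqrt{\log P/P}$ with probability at least $1-C/P$ in each of the following cases:*

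*(i) The universe is a Haar orthogonal rotation of arbitrary factors with $\operatorname{tr}B\le KP$.*

*(ii) The universe consists of homogeneous random features.*

Once generated, the universe is held fixed in (2).

## 4 The Virtue of Complexity in Finite Samples

Our main result shows that the update (4) turns each additional factor into a strict gain.

**Theorem 2 (The Virtue of Complexity).** *Let Assumption 1 hold, fix $a>0$, and set $\delta=P^a\varepsilon_B$. There is $C=C(K,a)$ such that, for every integer $n$ with $P/K\le n<P$ and every scalar $z\ge1/K$,*

$$SR_n(z)\ge C\delta\quad\Longrightarrow\quad SR_{n+1}(z^+)\ge\Big(1+\frac1{Cn}\Big)SR_n(z), \tag{6}$$

$$1-D_n(z)\ge C\delta\quad\Longrightarrow\quad D_{n+1}(z^+)\le D_n(z)-\frac{(1-D_n(z))^2}{Cn}. \tag{7}$$

*In particular, fix $z_0\ge1/K$ and let $SR_n^*=\sup_{z\ge z_0}SR_n(z)$ and $D_n^*=\inf_{z\ge z_0}D_n(z)$. If $SR_n^*>C\delta$, then*

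$$SR_n^*<SR_{n+1}^*<\dots<SR_P^*.$$

*If $1-D_n^*>C\delta$, then $D_n^*>D_{n+1}^*>\dots>D_P^*$.*

Under Proposition 1, the threshold is of order $P^{a-1/2}\sqrt{\log P}$. Risk premia matter only through the requirement that the smaller model clear this threshold. They may be sparse or dense, and may have any alignment with the principal components. No separation from the interpolation point $n=T$ is needed.

In the following setting, every hypothesis can be checked from primitives.

**Corollary 3.** *Let base factor returns be i.i.d. Gaussian, with $P\le KT$, $\|\Omega\|\le K$, $\operatorname{tr}\Omega\ge P/K$, and $|\mu|\ge1/K$. Form the universe by an independent Haar rotation. For fixed $q_0\in(0,1)$ and $z_0>0$, with probability tending to one as $P\to\infty$, $SR_n^*$ is strictly increasing and $D_n^*$ is strictly decreasing over all integers $q_0P\le n\le P$.*

## 5 Heterogeneous and Pervasive Factors

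### 5.1 The Failure of Common Shrinkage

Random ordering and optimal shrinkage are not enough on their own.

**Proposition 4.** *For every $\eta\in(0,1)$, there is a sequence of i.i.d. Gaussian economies with $P=5T$ and diagonal covariance such that, with probability tending to one, Assumption 1 holds for a fixed $K$ and*

$$SR_{\lfloor P/500\rfloor}(1)\ge1-\eta,\qquad \sup_{z>0}SR_P(z)\le\eta,$$

*where the supremum is over scalar penalties.*

In these economies, most factors are volatile and unpriced. A small model contains too few of them to fit the training sample. The full model fits the sample with them, because a common penalty makes volatile factors cheap to use.

### 5.2 Factor-Specific Shrinkage

We now let $r$ be a diagonal matrix with entries in $[0,K]$. Starting from $n$ factors and a common penalty $z$, define the schedule

$$z_j=\frac jn(zI+r)-r\quad(n\le j\le P),\qquad Z=z_P, \tag{8}$$

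and its defect

$$\varepsilon(n,z,r)=P^{-1/2}+z\,\big\|(Z+B)^{-1}-(Z+r)^{-1}\big\|_{\max}. \tag{9}$$

A small defect no longer requires the diagonal entries of $(Z+B)^{-1}$ to agree. We also admit pervasive factors, whose eigenvalues can be of order $P$.

**Assumption 2 (Pervasive Risk).** *We have $K^{-1}I\preceq\Omega\preceq K(I+B)$, and $B_{kk}\le K$ for all $k$.*

Write $R_j$, $SR_j$, and $D_j$ for the quantities in (2) at the penalty $z_j$, and let $\Lambda_j=E|\lambda_{S_j}(z_j)|^2$.

**Theorem 5 (The Virtue of Complexity Along a Schedule).** *Let Assumption 1 or Assumption 2 hold, and fix $a>0$. There is $C=C(K,a)$ with the following property. Let $P\ge C$, $P/K\le n\le j<P$, and $z\ge1/K$, and set*

$$\delta=P^a\varepsilon(n,z,r),\qquad\kappa=\min\{z,\|\Omega\|\}.$$

*(i) If $SR_j>0$ and $SR_j\sqrt{\Lambda_j}\ge C\delta\sqrt\kappa\,\|R_j\|_2$, then*

$$SR_{j+1}\ge SR_j\Big(1+\frac{\Lambda_j}{Cj\|R_j\|_2^2}\Big).$$

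*(ii) If $\Lambda_j\ge C\delta^2\kappa$, then $D_{j+1}\le D_j-\Lambda_j/(Cj)$.*

Under Assumption 1, the condition in (i) holds as soon as $SR_j\ge CK\delta$, and Theorem 2 follows by taking $r$ scalar. Suitable schedules also exist for heterogeneous features.

**Proposition 6.** *For random features, homogeneous or not, and for each $n\ge P/K$ and $z\ge1/K$, there is a deterministic diagonal $r$ with entries in $[0,K]$ such that $\varepsilon(n,z,r)\le C\sqrt{\log P/P}$ with probability at least $1-C/P$. Here $C=C(K)$.*

The economies of Proposition 4 satisfy Definition 1. Hence, with probability tending to one, a schedule started at their small model raises the Sharpe ratio at every step up to $P$. The collapse in Proposition 4 is caused by the common penalty.

## 6 Determinantal Sampling and Arbitrary Returns

The second remedy keeps a common penalty and changes the sampling of factors. For $q\in(0,1]$ and a scalar $z>0$, let $Z\ge z$ solve $(Z-z)m(Z)=1-q$. The solution is unique, because the left side increases strictly from zero to one. Define

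$$\pi_{q,z}(S)=\frac{(Z-z)^{P-|S|}\det(zI+B_S)}{\det(ZI+B)}, \tag{10}$$

with $0^0=1$. Appendix D shows that this is a probability distribution with $E|S|=qP$.

**Theorem 7.** *Take any training sample and any $F$ with finite second moments. Let $0<q<q'\le1$ and $z>0$, and set $z'=z+(q'-q)/m(Z)$. Independently of $F$, draw $S\sim\pi_{q,z}$ and form $S'$ by adding each omitted factor independently with probability $(q'-q)/(1-q)$. Then $S'\sim\pi_{q',z'}$ and*

$$E[\lambda_S(z)\mid S']=\lambda_{S'}(z'). \tag{11}$$

*Consequently, every investor with concave utility weakly prefers the larger model. If the smaller model has positive expected return, the larger model has a strictly higher Sharpe ratio and a strictly lower pricing error.*

Every $z>0$ is covered, so the optimally shrunk pricing error is nonincreasing on all of $q\in(0,1]$. This needs no mixing, threshold, or penalty floor. In exchange, the sampling depends on the training data and the model size is random.

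## A Random Submodels Inherit Mixing

Assume $B_{kk}\le K$ for all $k$. Fix a schedule (8) with $n\ge P/K$ and $z\ge1/K$, and allow $j$ to be real. Write $\varepsilon=\varepsilon(n,z,r)$ and $\tau_j=z_j+r$. Matrices are restricted to the current set of factors when needed.

For a set $S$ and a penalty $w=z_j$, let

$$G=(w_S+B_S)^{-1},\qquad\sigma_k=1/G_{kk},\qquad\sigma=\operatorname{diag}(\sigma_k).$$

Block inversion shows that deleting factor $k$ replaces $G$ by

$$G-\sigma_kGe_ke_k'G, \tag{12}$$

whose $k$th row and column vanish. For $J\subseteq S$, let $f_J$ have columns $f_k$, $k\in J$. The Schur complement and Woodbury formulas give

$$(G_{JJ})^{-1}=w_J+f_J'\Big(I+\sum_{l\in S\setminus J}\frac{f_lf_l'}{w_{ll}}\Big)^{-1}f_J. \tag{13}$$

In particular, $w_{kk}\le\sigma_k\le w_{kk}+K$. Hence $\|G\|\le1/z$, and all diagonal entries of $z_j$, $\tau_j$, and $\sigma$ lie in $[z,Lz]$, where $L=3K^3$.

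**Lemma 1.** *For each even $p\ge2$ and each integer $j\in[n,P]$, the variable*

$$Y_j=z\,\big\|((z_j)_{S_j}+B_{S_j})^{-1}-(\tau_j)_{S_j}^{-1}\big\|_{\max}$$

*satisfies $\|Y_j\|_p\le C(K,p)P^{3/p}\varepsilon$.*

**Proof.** Delete each factor at an independent exponential time of rate one. For $0\le t\le\log(P/n)$, let $S$ be the surviving set and use the schedule at $j=Pe^{-t}$. Then $\tau=e^{-t}(Z+r)$, and the penalty has time derivative $-\tau$. Define

$$X=G-\tau^{-1},\qquad\Phi(t,S)=\sum_{i,l\in S}X_{il}^p.$$

Between deletions, $\partial_tX=G\tau G-\tau^{-1}$.

Set $J_{ilk}=\sigma_kG_{ik}G_{kl}$ if $k\notin\{i,l\}$, and $J_{ilk}=0$ otherwise. By (12), and because the discarded entries contribute nonnegative terms,

$$\Phi(t,S\setminus\{k\})\le\sum_{i,l\in S}(X_{il}-J_{ilk})^p.$$

We also have $\sum_kJ_{ilk}=(G\sigma G)_{il}-(2-\mathbf 1_{i=l})G_{il}$. Therefore

$$\partial_tX_{il}-\sum_kJ_{ilk}=H_{il}+(2-\mathbf 1_{i=l})X_{il},\qquad H=G(\tau-\sigma)G.$$

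Let $Q_{il}=\sum_kJ_{ilk}^2$. We apply the forward equation of the finite Markov chain $S$, together with

$$(x-y)^p-x^p\le-px^{p-1}y+C_p(x^{p-2}y^2+y^p).$$

This gives

$$\frac d{dt}E\Phi\le E\Big[2p\Phi+p\sum_{i,l}|X_{il}|^{p-1}|H_{il}|+C_p\sum_{i,l}\big(X_{il}^{p-2}Q_{il}+Q_{il}^{p/2}\big)\Big]. \tag{14}$$

The matrix $W_{ik}=z^2G_{ik}^2$ is symmetric and nonnegative, with row sums at most one. By Jensen's inequality it is a contraction on $\ell^{p/2}$. Since $\tau_{kk}-\sigma_k=\tau_{kk}\sigma_kX_{kk}$,

$$\sum_lH_{il}^2\le z^{-2}\sum_kG_{ik}^2(\tau_{kk}-\sigma_k)^2\le L^4\sum_kW_{ik}X_{kk}^2.$$

Raising this to the power $p/2$ and summing over $i$ yields $\sum_{i,l}|H_{il}|^p\le L^{2p}\Phi$.

Next, $G_{ik}=X_{ik}$ for $k\ne i$, so $Q_{il}\le L^2\sum_kX_{ik}^2W_{kl}$. Thus $\sum_{i,l}Q_{il}^{p/2}\le L^p\Phi$.

By Hölder's inequality, the right side of (14) is at most $C(K,p)E\Phi$. Initially $\Phi\le P^2(\varepsilon/z)^p$, and $t\le\log K$. Gronwall's inequality gives

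$$E\Phi\le C(K,p)P^2(\varepsilon/z)^p.$$

At $t=\log(P/j)$, the size $|S|$ is binomial with mode $j$. The event $|S|=j$ therefore has probability at least $1/(P+1)$. Conditional on this event, $S$ has the law of $S_j$, which proves the claim. □

## B Proofs of Theorems 5 and 2

**Proof of Theorem 5.** Constants $C_1,C_2,\dots$ depend only on $K$ and $a$, and $C$ is chosen last. Either hypothesis forces $\Lambda_j>0$, and hence $\bar F\ne0$.

Let $S=S_{j+1}$ and $\tau=\tau_{j+1}$. Let $G$, $\sigma$, and $\lambda$ refer to the set $S$ at the old penalty $z_j$. Let $G^+$ and $\lambda^+$ refer to $S$ at the new penalty $z_{j+1}=z_j+\tau/(j+1)$.

Both assumptions imply $\Omega\preceq K^2(z_j+B)$. Together with (1) and $\|G\|\le1/z$, this gives

$$\|R_j\|_2\le K,\qquad\Lambda_j\le K,\qquad\|G\Omega G\|\le K^2\kappa/z^2. \tag{15}$$

*Step 1: An exact decomposition.* Given $S$, the set $S_j$ omits a uniformly chosen $k\in S$. By (12), its portfolio is $\lambda-\lambda_kh_k$, where $h_k=\sigma_kGe_k$. Thus

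$$\bar R:=E[R_j\mid S,F]=\Big(\lambda-\frac{G\sigma\lambda}{j+1}\Big)'F.$$

With $V=\|R_j-\bar R\|_2^2$, orthogonality of conditional expectation gives

$$E\bar R=ER_j,\qquad\|\bar R\|_2^2=\|R_j\|_2^2-V,\qquad\|1-\bar R\|_2^2=D_j-V. \tag{16}$$

The resolvent identity reads $G-G^+=G\tau G^+/(j+1)=G^+\tau G/(j+1)$. Consequently,

$$\Delta:=R_{j+1}-\bar R=\frac{y'GF}{j+1},\qquad y=(\sigma-\tau)\lambda+\tau(\lambda-\lambda^+). \tag{17}$$

Since $|h_k|\le L$, we have $E|\lambda_kh_k|^2\le L^2E|\lambda|^2/(j+1)$. For $C$ large and $P\ge C$, the triangle inequality in $L^2$ then gives

$$\Lambda_j/2\le E|\lambda|^2\le2\Lambda_j. \tag{18}$$

*Step 2: The shrinkage error.* The resolvent identity gives $\|G-G^+\|\le L/(zj)$ and $|\lambda-\lambda^+|\le L|\lambda|/j$. Hence

$$|\sigma_k-\tau_{kk}|\le L^2z^2\,|G_{kk}-\tau_{kk}^{-1}|\le L^2z(Y_{j+1}+L/j).$$

Since $1/j\le K\varepsilon$, it follows that $|y|\le C_1z(Y_{j+1}+\varepsilon)|\lambda|$.

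To separate the two random terms in this product, note that $\|B\|\le KP$ and $E|\bar F_S|^2\ge|\bar F|^2/K$. Therefore

$$|\lambda|^2\le\frac{|\bar F|^2}{z^2},\qquad E|\lambda|^2\ge\frac{|\bar F|^2}{K(Lz+KP)^2},$$

and so $|\lambda|^2\le C_2P^2E|\lambda|^2$ for every $S$. Take an even $p\ge\max\{4,5/a\}$. Hölder's inequality, Lemma 1, and (18) yield

$$E[(Y_{j+1}+\varepsilon)^2|\lambda|^2]\le\|Y_{j+1}+\varepsilon\|_p^2\,(C_2P^2)^{2/p}E|\lambda|^2\le C_3P^{10/p}\varepsilon^2\Lambda_j\le C_3\delta^2\Lambda_j.$$

By (15) and (17),

$$\|\Delta\|_2\le C_4\,\delta\sqrt{\kappa\Lambda_j}/j. \tag{19}$$

*Step 3: The noise from omitting a factor.* We claim that $h_k'\Omega h_k\ge1/C_5$. The $k$th coordinate of $h_k$ is one, so this is immediate under Assumption 2.

Under Assumption 1, $\|B\|\le K^2$. The equation $(z_j+B_S)h_k=\sigma_ke_k$ and (13) give

$$(B_Sh_k)_k=\sigma_k-(z_j)_{kk}\ge\frac{B_{kk}}{1+K^3}.$$

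By Cauchy–Schwarz, $h_k'Bh_k\ge B_{kk}/(1+K^3)^2$. The claim follows from $\Omega\succeq B/K$ and $B_{kk}\ge1/K$.

Computing the variance over $k$, and using (15) and (18), we get

$$V=E\Big[\frac{\sum_{k\in S}\lambda_k^2\,h_k'\Omega h_k}{j+1}-\frac{\lambda'\sigma G\Omega G\sigma\lambda}{(j+1)^2}\Big]\ge\frac{\Lambda_j}{j}\Big(\frac1{4C_5}-\frac{2K^2L^2\kappa}{j}\Big).$$

In every case of the theorem, $\kappa\le KP/C$. Under Assumption 1, this follows from $\kappa\le K$ and $P\ge C$. Under Assumption 2, we have $\Lambda_j\le K\|R_j\|_2^2$ and $\Lambda_j\le K$. Either hypothesis then gives $\delta^2\kappa\le K/C$, and $\delta^2\ge1/P$ yields the bound. For $C$ large we conclude that

$$V\ge\frac{\Lambda_j}{C_6j}. \tag{20}$$

*Step 4: The Sharpe ratio.* Put $s=SR_j$, $x=\|R_j\|_2$, and $v=V/x^2\le1$. If $C\ge16C_4C_6$, the hypothesis of (i), (19), and (20) give $\|\Delta\|_2/x\le sv/16$. By (16),

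$$SR_{j+1}\ge\frac{s-sv/16}{\sqrt{1-v}+v/16}\ge s\,\frac{1-v/16}{1-7v/16}\ge s\Big(1+\frac v4\Big).$$

Together with (20), this proves (i).

*Step 5: The pricing error.* Under the hypothesis of (ii), (19) gives $\|\Delta\|_2\le C_4\Lambda_j/(j\sqrt C)$, which is at most one for large $C$. By (15), $\sqrt{D_j}\le1+K$. Hence (16) implies

$$D_{j+1}\le D_j-V+(2K+3)\|\Delta\|_2\le D_j-\frac{\Lambda_j}{2C_6j}$$

for large $C$. This proves (ii). □

**Proof of Theorem 2.** Apply Theorem 5 with $j=n$ and the scalar $r$ from (3). Then $z_{n+1}=z^+$, and $\varepsilon(n,z,r)\le\varepsilon_B$ because $z\le Z$. Assumption 1 gives

$$\kappa\le K,\qquad\|R_n\|_2^2\le K\Lambda_n,\qquad1-D_n\le2\|R_n\|_2\le2\sqrt{K\Lambda_n}.$$

Either hypothesis of Theorem 2 also gives $1\ge C\delta\ge CP^{-1/2}$, so $P$ is large enough for Theorem 5. After enlarging $C$, parts (i) and (ii) yield (6) and (7).

Since $z^+>z$, the update respects any floor $z_0$. Apply (6) and (7) along sequences of penalties approaching the optimum. This gives strict improvement of $SR_n^*$ and $D_n^*$. The thresholds then hold at $n+1$, and induction completes the proof. □

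## C Proofs for Random Factor Universes

We use three standard concentration inequalities (Ledoux, 2001):

- An $\ell$-Lipschitz function of a standard Gaussian vector has variance at most $\ell^2$. It deviates from its mean by more than $t$ with probability at most $2e^{-t^2/(2\ell^2)}$.
- For a uniform point on the unit sphere in $\mathbb R^P$, the corresponding tail bound is $2e^{-cPt^2/\ell^2}$.
- For a function of $P$ independent variables, each of which can change it by at most $\ell$, the tail bound is $2e^{-t^2/(2P\ell^2)}$.

Let $\rho=\sqrt{\log P/P}$. In Section C.1, constants depend only on $K$, and "with high probability" means with probability at least $1-CP^{-5}$.

### C.1 Proofs of Propositions 1 and 6

*Reduction to a grid.* Write $N(w)=(I+wB)^{-1}$. The supremum in (5) equals

$$\sup_{0<w\le K}\big\|N(w)-P^{-1}\operatorname{tr}N(w)\,I\big\|_{\max}.$$

The map $N$ is $\|B\|$-Lipschitz. When $\operatorname{tr}B\le CP$, it therefore suffices to bound this expression on a grid of spacing $P^{-2}$, at an additional cost of $O(1/P)$. A union bound over the grid and all pairs of factors involves $O(P^4)$ events.

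*Proposition 1(i).* For fixed $w$ and a fixed unit vector $x$, spherical concentration gives $x'N(w)x=P^{-1}\operatorname{tr}N(w)+O(\rho)$ with high probability. Apply this to $x=e_k$ and $x=(e_k\pm e_l)/\sqrt2$, and take the union bound.

*An estimate for random features.* Put $g_k=T^{-1/2}\varphi_k(\omega_k)$ and $\Sigma_k=E[g_kg_k']$. Then $\operatorname{tr}\Sigma_k\le K$ and $\|\Sigma_k\|\le2K^2/T\le C/P$. For fixed $x$ and $0\preceq A\preceq I$, Gaussian concentration gives, with high probability,

$$|g_k|\le C,\qquad|x'g_k|\le C\rho|x|,\qquad|g_k'Ag_k-\operatorname{tr}\Sigma_kA|\le C\rho. \tag{21}$$

For the last bound, apply concentration to $|A^{1/2}g_k|$, whose mean is within $K/\sqrt T$ of $(\operatorname{tr}\Sigma_kA)^{1/2}$, and then square. The first bound, for all $k$, gives $\operatorname{tr}B\le CP$.

Let $Z$ be deterministic and diagonal with entries in $[z,Lz]$, where $z\ge1/K$. For $J=\{k,l\}$, define

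$$A_J=\Big(I+\sum_{i\notin J}f_if_i'/Z_{ii}\Big)^{-1}.$$

This matrix is independent of $g_k$ and $g_l$.

If the loadings are nonzero, the vector $\sum_{i\notin J}b_ig_i$ has second moment $O(P)$ and is $O(1)$-Lipschitz in the Gaussian variables. Its norm is therefore $O(\sqrt P)$ with high probability. Substituting $c_i=b_i/\sum_{h\notin J}b_h^2$ in

$$u'A_Ju=\min_c\Big\{\Big|u-\sum_{i\notin J}c_if_i\Big|^2+\sum_{i\notin J}Z_{ii}c_i^2\Big\}$$

gives $|A_Ju|^2\le u'A_Ju\le Cz/P$.

Combining this with (21), applied conditionally on the other factors, we obtain with high probability

$$f_J'A_Jf_J=\operatorname{diag}(\operatorname{tr}\Sigma_kA_J,\ \operatorname{tr}\Sigma_lA_J)+O(\rho\sqrt z). \tag{22}$$

By (13), the $J$ block of $(Z+B)^{-1}$ is $(Z_J+f_J'A_Jf_J)^{-1}$. A perturbation of size $O(\rho\sqrt z)$ between two matrices bounded below by $zI$ changes $z$ times the inverse by $O(\rho/\sqrt z)=O(\rho)$.

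*Proposition 1(ii).* Take $Z=zI$. The two traces in (22) coincide, so each $2\times2$ principal block of $N(1/z)$ is within $O(\rho)$ of a scalar matrix. All off-diagonal entries are thus $O(\rho)$. All diagonal entries are within $O(\rho)$ of one another, and hence of their average. The grid reduction finishes the proof.

*Proposition 6.* Let $Z=Z(r)$ be given by (8), and let $A$ be defined like $A_J$ but with no factor omitted. The map

$$r\mapsto(E\operatorname{tr}\Sigma_kA)_{k\le P}$$

is a continuous self-map of $[0,K]^P$. By Brouwer's theorem it has a fixed point, which we take as $r$.

Replacing one factor, or deleting two, changes $A$ by a matrix of rank at most two and norm at most one. It therefore changes $\operatorname{tr}\Sigma_kA$ by at most $2\|\Sigma_k\|\le C/P$. The bounded-differences inequality gives $\operatorname{tr}\Sigma_kA_J=r_{kk}+O(\rho)$ with high probability. Substitute this in (22), invert, and take a union bound over pairs. □

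### C.2 Gaussian Economies

**Lemma 2.** *Let $F_t\in\mathbb R^d$ be i.i.d. Gaussian. Let $\Xi$ and $\hat\Xi$ be the population and sample second-moment matrices of $(1,F_t')'$. With probability at least $1-Ce^{-cT}$, we have $\hat\Xi\preceq C(K)\Xi$ if $d\le KT$, and $\Xi/2\preceq\hat\Xi\preceq2\Xi$ if $d\le T/100$.*

**Proof.** The vector $(1,F_t')'$ is a linear image of $(1,\xi_t')'$ with $\xi_t$ standard Gaussian, so it suffices to treat that case. The singular values of a $T\times d$ standard Gaussian matrix are at most $\sqrt T+\sqrt d+t$ and, if $d\le T$, at least $\sqrt T-\sqrt d-t$, with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). The off-diagonal block of $\hat\Xi$ is the sample mean. Its norm is at most $(\sqrt d+t)/\sqrt T$ with the same probability. Take $t=\sqrt T/100$. □

**Proof of Corollary 3.** With probability tending to one, Lemma 2 gives $B\preceq C\Omega$. Spherical concentration then gives $B_{kk}=P^{-1}\operatorname{tr}B+o(1)$ uniformly in $k$. Chebyshev's inequality gives $P^{-1}\operatorname{tr}B=P^{-1}\operatorname{tr}\Omega+o(1)$ and $\mu'\bar F=|\mu|^2+o(1)$ in probability.

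After enlarging $K$, Assumption 1 holds and $q_0,z_0\ge1/K$. Proposition 1 with $a=1/4$ gives $\delta\to0$ in probability.

Since $|\bar F|^2\le\|B\|\le C$, we have $|\lambda_S(z)-\bar F_S/z|\le C/z^2$. Therefore

$$1-D_n(z)\ge\frac{2n\,\mu'\bar F}{Pz}-\frac C{z^2}.$$

For a sufficiently large fixed $z\ge z_0$, this is bounded away from zero uniformly over $n\ge q_0P$. Finally, $D=1-2\,SR\,\|R\|_2+\|R\|_2^2$ shows that

$$D<1\quad\Longrightarrow\quad SR\ge\sqrt{1-D}. \tag{23}$$

Both thresholds in Theorem 2 are therefore met. □

**Proof of Proposition 4.** Take independent factors, of which $T$ have law $N(\sqrt{\theta/T},1)$ and $4T$ have law $N(0,v)$. The constants $\theta,v\ge1$ are chosen below. Then $I\preceq\Omega\preceq(v+\theta)I$. Lemma 2, applied to the universe and to each factor separately, verifies Assumption 1.

Let $n=\lfloor P/500\rfloor\le T/100$. Call a set $S$ of size $n$ good if $|\mu_S|^2\ge\theta/1000$ and the two-sided bound of Lemma 2 holds on $S$. The number of priced factors in $S_n$ is hypergeometric with mean $n/5$ and variance at most $n$. By this fact, Lemma 2, and Markov's inequality, the fraction of good sets tends to one in probability.

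The comparison portfolio $\mu_S/|\mu_S|^2$ has population pricing error and squared norm both equal to $|\mu_S|^{-2}$. For a good set, the minimizing property of ridge therefore gives

$$E[(1-\lambda_S(1)'F)^2]\le2\Big(\frac2{|\mu_S|^2}+\frac1{|\mu_S|^2}\Big)\le\frac{6000}\theta.$$

For every other set, (1) bounds the pricing error by $2+2(v+\theta)$. Thus $D_n(1)\le6000/\theta+o(1)$ in probability. By (23), a large $\theta$ gives the first claim, whatever the fixed value of $v$.

Let $U_1$ and $U_2$ have as columns the vectors $f_k$ of the priced and unpriced factors. For every scalar $z>0$, the full ridge portfolio equals $(U_1,U_2)'\alpha$ for some $\alpha\in\mathbb R^T$. The singular value bounds above give, with probability tending to one,

$$\|U_1\|\le\sqrt\theta+3,\qquad|U_2'\alpha|\ge\tfrac12\sqrt v\,|\alpha|\quad\text{for all }\alpha.$$

The portfolio's mean is then at most $\sqrt\theta(\sqrt\theta+3)|\alpha|$, and its second moment is at least $v|U_2'\alpha|^2\ge v^2|\alpha|^2/4$. Hence

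$$\sup_{z>0}SR_P(z)\le\frac{2\sqrt\theta(\sqrt\theta+3)}{v},$$

which is at most $\eta$ for large $v$. □

## D Proof of Theorem 7

For a positive definite matrix $A$ indexed by a finite set $U$, and for $t\ge0$,

$$\sum_{S\subseteq U}t^{|U|-|S|}\det A_S=\det(tI+A), \tag{24}$$

$$\sum_{S\subseteq U}t^{|U|-|S|}\det(A_S)\,A_S^{-1}=\det(tI+A)\,(tI+A)^{-1}, \tag{25}$$

where the inverses are padded with zeros. Equation (24) is the expansion in principal minors. Equation (25), which is Theorem 1 of Mutný, Dereziński, and Krause (2020), follows by differentiating (24) in the entries of $A$.

Taking $A=zI+B$ and $t=Z-z$ in (24) shows that (10) sums to one. Differentiating in $t$ gives $E[P-|S|]=P(Z-z)m(Z)=(1-q)P$.

We have $Z-z'=(1-q')/m(Z)$, so $(q,z)$ and $(q',z')$ share the same $Z$. The probability of adding an omitted factor equals $(z'-z)/(Z-z)$. The joint probability of a pair $S\subseteq S'$ is therefore

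$$\frac{(Z-z')^{P-|S'|}(z'-z)^{|S'|-|S|}\det(zI+B_S)}{\det(ZI+B)}.$$

Summing over $S\subseteq S'$ with (24) gives $S'\sim\pi_{q',z'}$. Applying (25) with $A=zI+B_{S'}$ and $t=z'-z$, and multiplying by $\bar F$, gives (11).

Let $R=\lambda_S(z)'F$ and $\tilde R=\lambda_{S'}(z')'F$. Then $\tilde R=E[R\mid S',F]$, and Jensen's inequality gives the utility comparison. The two returns have the same mean, and

$$E[R^2]-E[\tilde R^2]=E[(R-\tilde R)^2].$$

Suppose this difference is zero. The set $S'$ equals the whole universe with positive probability. Given that event, every subset $S$, including the empty set, has positive probability. Every return $\lambda_S(z)'F$ must then equal the zero return of the empty model almost surely. This is impossible when $E[R]>0$. In that case the second moment falls strictly, so the Sharpe ratio rises and the pricing error falls. □
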